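# The Weighted MMD Landscape of Almost Every Well-Separated Target Is Benign in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Gaussian maximum mean discrepancy (MMD) between $N$ weighted particles and a target with $K$ atoms in $\mathbb R^d$. On the line, $N\ge K$ particles are known to exclude spurious local minima, by a zero-counting argument. We prove that the same sharp threshold holds in every dimension, for positive weights, almost every target and all sufficiently small bandwidths. The bandwidth condition does not depend on $N$. Every spurious stationary point is a strict saddle, and below the threshold there are exactly $\binom KN$ local minima. The result includes least-squares fitting of well-separated Gaussian mixtures. None of the three hypotheses can be dropped. In particular, once signed weights are allowed, three atoms in the plane produce nondegenerate spurious local minima with any prescribed number of distinct particles. Our proof replaces total positivity by the geometry of shortest paths between the atoms.

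## 1 Introduction

Quantisation, kernel quadrature, sparse deconvolution and mixture estimation all replace a measure $P^*$ by a short weighted list of points $P=\sum_{i=1}^Nw_i\delta_{x_i}$. A standard way to choose this list is to minimise

$$F(\mathbf w,\boldsymbol x)=\mathrm{MMD}^2(P,P^*)$$

by a local method. Since $F$ is not convex, the outcome depends on which local minima it has.

Logarajah, Knoblauch and Sharrock (2026) analysed this problem on the line. If $P^*$ has $K$ atoms and the weights are unconstrained, then $N\ge K$ particles leave no spurious local minimum. Their proof counts the zeros of the witness function and derives a maximum principle from the count. Functions of several variables admit no such count, and the authors identify the restriction to one dimension as the main limitation of their theory. This motivates the following question.

> *In $\mathbb R^d$, is having enough particles to represent the target also enough to remove every spurious local minimum?*

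We answer it for well-separated targets, that is, when the bandwidth is small compared with the geometry of the atoms. The answer depends on the sign of the weights (Table 1).

**Table 1.** Results for the Gaussian kernel at small bandwidth.

| Setting and result | Particles | Conclusion |
|---|---|---|
| **Positive weights**, almost every $K$-atom target, any $d$ (Theorems 3, 4) | $N\ge K$ | No spurious local minima. Every spurious equilibrium is unstable. |
| Same setting (Theorem 3) | $N<K$ | Exactly $\binom KN$ local minima. |
| **Positive weights**, an explicit planar target (Prop. 8) | $N\ge K=7$ | Spurious local minima exist. |
| **Relaxed weights**, any obtuse triangle (Theorem 9) | any fixed $N\ge3$ | Nondegenerate spurious local minima exist. |

Our contributions are as follows.

1. We classify all second-order stationary points with positive weights, simultaneously for all $N$. This gives the threshold $N\ge K$ in every dimension. We also treat particles of weight zero, and exclude spurious valleys and spurious stable equilibria of the particle flow.
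2. We prove a multidimensional substitute for the maximum principle. A missed atom influences the rest of the space along shortest paths for the *squared* distance. Such paths turn only through obtuse angles, and this fixes the sign of the influence.
3. We show that positivity, genericity and separation are all needed. For the relaxed problem in dimension $d\ge2$, no threshold depending only on $K$ exists, even for $K=3$.

## 2 Related work

The closest result is the theorem of Logarajah et al. (2026) described above. We take from them the plan of viewing particles as double zeros of the witness and showing that collisions are unstable. Their relaxed objective is the one optimised by Belhadji et al. (2025). Balanov and Bendory (2026) obtain the threshold $N\ge K$ for the Gaussian mixture likelihood with free weights, together with global convergence of EM. They also count zeros and work on the line.

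In general dimension, Alon et al. (2021) establish a benign MMD landscape for symmetric two-component mixtures. Traonmilin and Aujol (2020) describe a basin of attraction around the target in spike estimation. Chizat and Bach (2018) and Chizat (2022) give global guarantees when the initial particles cover the domain.

For well-separated mixtures, the fixed-weight likelihood has bad local maxima (Jin et al., 2016; Chen et al., 2024). Gradient EM succeeds with order $K\log K$ components initialised from the data (Zhou et al., 2025; see also Zhang et al., 2026). These positive results concern special targets or particular initialisations. We know of no earlier global landscape theorem for the Gaussian MMD that covers general $K$ at $N=K$ in dimension above one.

Several ingredients are classical. Shortest-path estimates for exponentially small interactions are familiar from multi-well tunnelling (Helffer and Sjöstrand, 1984). The sets $T(u)$ below describe a power diagram (Aurenhammer, 1987). Duplicating a unit to propagate a local minimum to larger models is due to Fukumizu and Amari (2000), and Zimmermann et al. (2026) use it for ReLU networks. Gauss quadrature also arises from flat Gaussian kernels in Karvonen and Särkkä (2020).

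## 3 Problem setup

Let $P^*=\sum_{j=1}^Ka_j\delta_{z_j}$, with distinct $z_j\in\mathbb R^d$, $a_j>0$ and $\sum_ja_j=1$. The kernel is $\exp(-|x-x'|^2/2\sigma^2)$. We rescale space by $L=1/\sigma$, so that from now on

$$k(x,x')=e^{-|x-x'|^2/2},\qquad\text{with target atoms at }y_j=Lz_j .$$

Write $\mu_P=\int k(\cdot,x)\,dP(x)$. The *witness* is $\Delta=\mu_P-\mu_{P^*}$, and $F=\|\Delta\|^2$ in the reproducing kernel Hilbert space $\mathcal H$. A configuration with nonzero weights is stationary exactly when

$$\Delta(x_i)=0,\qquad\nabla\Delta(x_i)=0,\qquad i=1,\dots,N.\tag{1}$$

It is a *strict saddle* if $\nabla^2F$ has a negative eigenvalue, and *second-order stationary* otherwise. A local minimum is *nondegenerate* if $\nabla^2F\succ0$. For $N\ge K$, *spurious* means $P\ne P^*$.

In the *positive variant*, $\mathbf w\in(0,\infty)^N$. Equivalently, one optimises simplex weights together with an overall scale. In the *relaxed variant*, one minimises $\bar F(\boldsymbol x)=\min_{\mathbf w\in\mathbb R^N}F(\mathbf w,\boldsymbol x)$. On the line, stationary measures of $\bar F$ are automatically positive (Logarajah et al., 2026, Prop. 1), so both variants are natural extensions of that setting.

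For dynamics, we combine the unweighted particle flow with multiplicative weight updates:

$$\dot x_i=-\nabla\Delta(x_i),\qquad\dot w_i=-w_i\Delta(x_i).\tag{2}$$

Mixtures with common covariance $\tau^2I$ are included. Up to a constant factor, their squared MMD is $F$ at bandwidth $\sqrt{\sigma^2+2\tau^2}$, and their squared $L^2$ distance is $F$ at bandwidth $\sqrt2\,\tau$.

It remains to define genericity. Given $S\subsetneq[K]$, call the atoms in $S$ *fitted* and the others *missed*. Let a step from $z_l$ to $z_j$ cost $\frac12|z_l-z_j|^2$. Let $h_j$ be the least cost of a path through atoms from a missed atom to $z_j$, so that $h_j=0$ for $j\notin S$. For $u\in\mathbb R^d$ set

$$H_j(u)=h_j+\tfrac12|u-z_j|^2,\qquad T(u)=\operatorname*{argmin}_jH_j(u).$$

A *parent* of $j\in S$ is an index $l\ne j$ with $h_j=H_l(z_j)$. When it is unique we call it $p(j)$ and write $n_j=z_{p(j)}-z_j$.

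**Definition 1.** The target is *generic* if:

- (G1) any $d+1$ or fewer atoms are affinely independent;
- (G2) for every $S\subsetneq[K]$ and $u\in\mathbb R^d$, no $T'\subsetneq T(u)$ with $|T'|\ge2$ satisfies $u\in\operatorname{aff}\{z_j:j\in T'\}$.

**Proposition 2.** *Lebesgue-almost every $(z_1,\dots,z_K)$ is generic. For a generic target, parents are unique and the atoms in each $T(u)$ are affinely independent.*

Complete proofs of all results are in Appendix B.

## 4 Positive variant

The main result classifies the local minima for all particle numbers at once.

**Theorem 3.** *Let $d,K\ge1$ and let $P^*$ be generic. There is $\sigma_0(P^*)>0$ such that the following hold in the positive variant, for all $\sigma<\sigma_0$ and all $N\ge1$.*

1. *If $N\ge K$, every stationary point either represents $P^*$ or is a strict saddle. In particular, there are no spurious local minima.*
2. *If $N<K$, there are exactly $\binom KN$ local minima up to relabelling. They are nondegenerate, and every other stationary point is a strict saddle.*

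An optimiser may drive some weights to zero. The second result covers this boundary.

**Theorem 4.** *Let $P^*$ be generic. After decreasing $\sigma_0(P^*)$, the following hold on $[0,\infty)^N\times\mathbb R^{dN}$ for all $\sigma<\sigma_0$ and $N\ge K$.*

1. *Every equilibrium of (2) with $P\ne P^*$ is linearly unstable. For almost every initial condition, the trajectory represents $P^*$ in the limit if it converges.*
2. *For every $c>0$, each connected component of $\{F<c\}$ contains a global minimiser.*

### 4.1 Structural properties of stationary points

Asymptotic notation refers to $L\to\infty$, and $c,C$ denote positive constants that may change between lines. We begin with the configurations that fit a subset of the atoms.

**Proposition 5.** *Let $S\subseteq[K]$. For large $L$ there is a stationary measure*

$$P_S=\sum_{j\in S}a_je^{\gamma_j+|\zeta_j|^2/2}\,\delta_{y_j+\zeta_j},\qquad|\gamma_j|+|\zeta_j|\le e^{-cL^2}.$$

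*It is a nondegenerate local minimum for $N=|S|$, with $F\to\sum_{j\notin S}a_j^2$.*

The *residual* of $P_S$ is $E=\mu_{P^*}-\mu_{P_S}=\sum_jk(\cdot,y_j)\,q_j$, where

$$q_j=a_j\quad(j\notin S),\qquad q_j(x)=a_j\big(1-e^{\gamma_j+\zeta_j\cdot(x-y_j)}\big)\quad(j\in S).$$

Near $y_j$ we write

$$e^{|\xi|^2/2}E(y_j+\xi)=q_j(y_j+\xi)+R_j(\xi),\qquad R_j(\xi)=\sum_{l\ne j}k(y_l,y_j)\,e^{(y_l-y_j)\cdot\xi}\,q_l(y_j+\xi).\tag{3}$$

To leading order, a fitted atom feels only its parent, and the force is attractive.

**Proposition 6.** *Let $j\in S\subsetneq[K]$, and suppose that $j$ and its fitted ancestors have unique parents. There are $\eta_j>0$ and $\beta_j\in\mathbb R^d$, with $\log\eta_j=-L^2h_j+O(\log L)$ and $\beta_j=O(1/L)$, such that*

$$a_j\gamma_j=\eta_j\big(1+O(e^{-cL^2})\big),\qquad a_j\zeta_j=\eta_j\big(Ln_j+\beta_j+O(e^{-cL^2})\big).\tag{4}$$

*With $t=Ln_j\cdot\xi$, uniformly for complex $|\xi|\le cL$,*

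$$R_j(\xi)=\eta_j\big[(1+\beta_j\cdot\xi)e^t+O(e^{-cL^2})\big],\tag{5}$$

$$q_j(y_j+\xi)+R_j(\xi)=\eta_j\big[(1+\beta_j\cdot\xi)(e^t-1)-t+O(e^{-cL^2})\big].\tag{6}$$

*If $p=p(j)$ is missed, then $\beta_j=0$ and $\eta_j=a_pk(y_p,y_j)$. Otherwise $n_p\cdot n_j>0$ and $L\beta_j\to-n_p/(n_p\cdot n_j)$.*

By Cauchy's estimates, (5) and (6) may be differentiated.

The one-dimensional maximum principle asserts $E\ge0$, and (6) shows that this fails for $d\ge2$. If $p$ is fitted and $n_p$ is not parallel to $n_j$, then $s=\beta_j\cdot\xi$ and $t$ vary independently. On the curve $t=-\log(1+s)$, the main term of (6) is $\log(1+s)-s$, which is negative for $s\neq0$. The following weaker principle is enough for our purposes.

**Proposition 7.** *Let $P^*$ be generic, $S\subsetneq[K]$ and $C_0>0$. For large $L$, every $x\in\mathbb R^d$ with*

$$|\nabla E(x)|\le C_0|E(x)|,\qquad\nabla^2E(x)\preceq C_0|E(x)|\,I\tag{7}$$

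*has $E(x)>0$ and lies within distance $O(1)$ of an atom.*

*Proof sketch.* At $x\approx Lu$, only the atoms in $T(u)$ contribute. The gradient condition expresses $u$ as their signed barycentre, and the Hessian condition allows at most one positive coefficient. Minimality of the paths and (G2) then force $u$ to be an atom, where (6) applies.

### 4.2 Generic targets

*Proof sketch of Theorem 3.* A stationary measure is close to some $P_S$. We measure its deviation from having one site per fitted atom by a single number $m$, and show that $\Delta=-E+O(m)$ uniformly in $N$. Suppose $m>0$, and consider the place where the deviation is largest. Away from the fitted atoms, this gives a point forbidden by Prop. 7. Near a fitted atom, it gives two particles whose difference is almost orthogonal to $n_j$. Moving them in opposite directions along $n_j$ lowers $F$. Hence $m=0$ and $P=P_S$. The same motion excludes collisions unless $S=[K]$.

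### 4.3 Exceptional targets

Right angles create ties between paths, and ties can reverse the curvature of the witness.

**Proposition 8.** *Let $P^*$ be uniform on the seven points*

$$(0,0),\quad(5,0),\quad(0,5),\quad(4,\pm2),\quad(\pm2,4).$$

*For all sufficiently small $\sigma$, the positive variant has a spurious local minimum for every $N\ge7$.*

The proof uses only a nondegenerate five-particle minimum at one of whose particles $\nabla^2\Delta\succ0$. At a fixed $\sigma$, both properties persist for nearby targets, including generic ones. So the bandwidth condition in Theorem 3 is also necessary.

## 5 Relaxed variant

Negative particles can settle in the thin valley where $E<0$. The valley is curved, and its depth profile $s-\log(1+s)$ is not a finite exponential sum. As a result, it can occupy arbitrarily many particles.

**Theorem 9.** *Let $d\ge2$, and let $z_1,z_2,z_3$ be non-collinear with an obtuse angle at $z_2$. For every $N\ge3$ and all $\sigma<\sigma_0(P^*,N)$, the relaxed objective $\bar F$ has a nondegenerate local minimum with $N$ distinct particles. Exactly $N-2$ of the weights are negative, and $\mathrm{MMD}\to a_1$ as $\sigma\to0$.*

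Since $a_1$ may be close to $1$, these minima can be almost as poor as the zero measure.

*Proof sketch.* Miss $z_1$, fit $z_2$ and $z_3$, and place $N-2$ negative particles in the valley at $z_3$. The rescaled stationarity equations converge to those of Gauss quadrature for the weight $\lambda e^{-\lambda}$. The valley confines the negative particles in the transverse direction. Along the valley, the Gram part of the Hessian dominates.

## 6 Conclusion

**Summary.** For almost every well-separated atomic target in $\mathbb R^d$, the Gaussian MMD with positive weights has no spurious local minima as soon as the target can be represented. With fewer particles, its local minima correspond exactly to the subsets of atoms of that size. Relaxing the sign constraint is harmless on the line, but destroys this conclusion in the plane.

**Limitations and future work.** The threshold $\sigma_0$ is obtained by compactness and is not explicit. The negative curvature at a saddle can be exponentially small in the squared separation, as Balanov and Bendory (2026) found for the likelihood on the line. We therefore claim no bound on running time or sample size. Theorem 4 does not assert that trajectories converge. We do not treat the fixed-mass simplex constraint or non-atomic targets. In Theorem 9 the bandwidth depends on $N$, so a target-dependent threshold for $\bar F$ at fixed bandwidth remains possible.

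# Supplementary Materials

## A Background and preliminaries

### A.1 Second variation

Let $\varphi(x)=k(x,\cdot)$. At a point satisfying (1), a variation $(\dot w_i,\dot x_i)$ with $v_i=w_i\dot x_i$ gives

$$\tfrac12F''=\Big\|\sum_i\big(\dot w_i\varphi(x_i)+v_i\cdot\nabla\varphi(x_i)\big)\Big\|^2+\sum_i\frac{v_i^\top\nabla^2\Delta(x_i)v_i}{w_i}.\tag{8}$$

For unit vectors $e,e'$ we have $\|\partial_e\varphi\|=1$ and $\|\partial_e\partial_{e'}\varphi\|^2\le3$. Take first a single nonzero $v_i$, and then $v_i=-v_l=e$ with $i\ne l$. This shows that a second-order stationary point with positive weights satisfies

$$\nabla^2\Delta(x_i)\succeq-w_iI,\tag{9}$$

$$\frac{\partial_e^2\Delta(x_i)}{w_i}+\frac{\partial_e^2\Delta(x_l)}{w_l}\ge-3|x_i-x_l|^2.\tag{10}$$

### A.2 Shortest paths

Expanding squares gives, for $j\in S$,

$$H_{p(j)}(u)-H_j(u)=-n_j\cdot(u-z_j).\tag{11}$$

Suppose $p=p(j)$ is the unique parent of $j$ and is fitted. Then $H_{p(p)}(z_j)>H_p(z_j)$. Applying (11) to $p$ at $u=z_j$ yields

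$$n_p\cdot n_j>0.\tag{12}$$

Finally, $h_j\le h_l+\frac12|z_l-z_j|^2$ for all $j,l$. Combining this with $H_j(u)=H_l(u)$ gives

$$(z_l-u)\cdot(z_j-u)\le|z_j-u|^2\qquad\text{for all }j,l\in T(u).\tag{13}$$

### A.3 Unstable equilibria

We use the centre-stable manifold theorem (Shub, 1987, Theorem III.7) in the following form. Suppose the derivative of a smooth local diffeomorphism at a fixed point has an eigenvalue of modulus greater than one. Then the forward orbits that remain in a small neighbourhood of the point lie in a submanifold of positive codimension.

Apply this to the time-one map of a smooth flow. Countably many such neighbourhoods cover the linearly unstable equilibria, and preimages of null sets under the flow are null. Hence only a null set of trajectories converges to a linearly unstable equilibrium, as in Panageas and Piliouras (2017).

## B Proofs

### B.1 Genericity

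**Proof of Proposition 2.** For $j\in S$, the set $T(z_j)$ consists of $j$ and its parents. So (G2), applied to $j$ and one parent, gives uniqueness. If $|T(u)|>d+1$, then by (G1) any $d+1$ of its elements violate (G2). Thus $|T(u)|\le d+1$, and these atoms are affinely independent.

Condition (G1) holds almost everywhere. Suppose it holds and (G2) fails. Choose one parent for each fitted atom. This defines a forest, and for a fixed forest each $h_j$ is a polynomial in $z=(z_1,\dots,z_K)$.

There are a set $T'$ with $2\le|T'|\le d+1$, an index $q\notin T'$, and a point $u\in\operatorname{aff}\{z_j:j\in T'\}$ at which the $H_l$, $l\in T'\cup\{q\}$, agree. The equations

$$u\cdot(z_l-z_j)=h_l-h_j+\tfrac12(|z_l|^2-|z_j|^2),\qquad j,l\in T',$$

determine $u$ within this affine hull. It is a rational function of $z$, regular wherever the atoms of $T'$ are affinely independent. So $z$ is a zero of the rational function

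$$\Pi=H_q(u)-H_j(u)=h_q-h_j+\tfrac12(|z_q|^2-|z_j|^2)-u\cdot(z_q-z_j),$$

which does not depend on $j\in T'$. There are finitely many choices of forest, $T'$ and $q$. It suffices to show $\Pi\not\equiv0$ for each, keeping the forest fixed while $z$ varies.

*No element of $T'$ descends from $q$.* Then $u$ and $H_j(u)$ do not depend on $z_q$, and $\Pi\to\infty$ as $|z_q|\to\infty$.

*Some, but not all, descend from $q$.* Let $g\ne0$ be the gradient of the affine function on the hull that equals $1$ at the descendants and $0$ at the other atoms of $T'$. Put $z_q=rg$ and let $r\to\infty$. Each descendant has $h_l=\kappa r^2+O(r)$, with the same $\kappa>0$, while the other $h_l$ with $l\in T'$ are constant. Therefore $u=\kappa r^2g+O(r)$ and $\Pi=-\kappa|g|^2r^3+O(r^2)$.

*All descend from $q$.* Take $j\in T'$ with the fewest edges to $q$. Place the intermediate vertices at $z_j$, and put $z_q=z_j+\epsilon g$. Then $\Pi=-\epsilon\,g\cdot(u_\epsilon-z_j)$. If $u_0=z_j$, any other $l\in T'$ would satisfy $h_l+\frac12|z_l-z_j|^2=h_j=h_q\le h_l$ at $\epsilon=0$, which is impossible. Choosing $g=u_0-z_j$ gives $\Pi\ne0$ for small $\epsilon\neq0$. ∎

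### B.2 Positive variant

**Proof of Proposition 5.** For $\theta=(w_j,\zeta_j)_{j\in S}$, consider the measure $\sum_{j\in S}w_j\delta_{y_j+\zeta_j}$. Let $\Phi_L(\theta)$ list the values of $\Delta$ and $\nabla\Delta$ at its particles. Near $\theta^*=(a_j,0)_{j\in S}$, the maps $\Phi_L$ converge in $C^1$ to

$$\big(w_j-a_je^{-|\zeta_j|^2/2},\ a_j\zeta_je^{-|\zeta_j|^2/2}\big)_{j\in S}.$$

This limit has a nondegenerate zero at $\theta^*$. By the inverse function theorem, on a fixed neighbourhood of $\theta^*$ the map $\Phi_L$ has a unique zero $\theta^S$, and

$$|\theta-\theta^S|\le C|\Phi_L(\theta)|.\tag{14}$$

Taking $\theta=\theta^*$ gives the exponential bound, and hence the limit of $F$. In (8), the Gram matrix tends to the identity and $\nabla^2\Delta\to0$ at the particles. So $\nabla^2F\succ0$. ∎

**Proof of Proposition 6.** By (3), stationarity of the $j$th particle reads

$$a_j\big(e^{\gamma_j+|\zeta_j|^2}-1\big)=R_j(\zeta_j),\qquad a_je^{\gamma_j+|\zeta_j|^2}\zeta_j=\nabla R_j(\zeta_j).\tag{15}$$

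Put $\epsilon_l=|\gamma_l|+|\zeta_l|$ for $l\in S$, and $\epsilon_l=1$ otherwise. For complex $|\xi|\le L$, both $q_l(y_j+\xi)$ and its gradient are $O(L\epsilon_l)$. So (15) gives, for every fitted index $j$,

$$\epsilon_j\le CL^2\max_{l\ne j}\epsilon_l\,k(y_l,y_j).$$

Start from an index with $\epsilon_j>0$ and repeatedly pass to a maximising $l$. For large $L$ the value of $\epsilon$ strictly increases, so we reach a missed atom within $K$ steps. Hence $\epsilon_j\le L^Ce^{-L^2h_j}$ for every $j$.

Now let $j$ have the unique parent $p$. For $l\notin\{j,p\}$ we have $H_l(z_j)>h_j$. For small $c$, these terms of $R_j$ are therefore $O(e^{-L^2(h_j+c)})$ on $|\xi|\le cL$. We treat the remaining term by induction along the path.

If $p$ is missed, it equals $a_pk(y_p,y_j)e^t$, and (5) follows.

If $p$ is fitted, then (4) for $p$ and $y_j-y_p=-Ln_j$ give

$$q_p(y_j+\xi)=\eta_p\big[\kappa_L-(Ln_p+\beta_p)\cdot\xi+O(e^{-cL^2})\big],\qquad\kappa_L=L^2n_p\cdot n_j+L\beta_p\cdot n_j-1.$$

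By (12), $\kappa_L$ is positive and of order $L^2$. After decreasing $c$, we obtain (5) with

$$\eta_j=\kappa_L\eta_pk(y_p,y_j),\qquad\beta_j=-(Ln_p+\beta_p)/\kappa_L.$$

Substituting (5) into (15) gives (4), since $\gamma_j$ and $\zeta_j$ are exponentially small. Expanding $q_j$ by means of (4) gives (6). ∎

**Proof of Proposition 7.** Take any sequence of points $x$ satisfying (7) with $L\to\infty$. It suffices to prove the conclusion along a subsequence.

For $j\in S$ put

$$\tilde n_j=\frac{a_j\zeta_j}{L\eta_j}\to n_j,\qquad\ell_j=\gamma_j+\zeta_j\cdot(x-y_j),\qquad b_j=\eta_jk(x,y_j)e^{\ell_j}.$$

For $j\notin S$ put $b_j=0$. For all $j$ let $\alpha_j=k(x,y_j)q_j(x)$ and $r_j=y_j-x$. Direct differentiation gives

$$E=\sum_j\alpha_j,\qquad\nabla E=\sum_j(\alpha_jr_j-Lb_j\tilde n_j),$$

$$\nabla^2E=\sum_j\Big[\alpha_j(r_jr_j^\top-I)-Lb_j\big(\tilde n_jr_j^\top+r_j\tilde n_j^\top+\tilde n_j\zeta_j^\top\big)\Big].\tag{16}$$

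Let $\Lambda=\max_j(|\alpha_j|+b_j)$. Pass to a subsequence on which $\alpha_j/\Lambda\to A_j$ and $b_j/\Lambda\to B_j\ge0$. These limits are not all zero. Define

$$\lambda_j=A_j+B_j-\sum_{l:\,p(l)=j}B_l,\qquad\bar\lambda=\sum_j\lambda_j=\lim E/\Lambda .$$

With $u_L=x/L$, Prop. 6 gives

$$\log(|\alpha_j|+b_j)=-L^2\big[H_j(u_L)+o(1+|u_L|)\big].\tag{17}$$

For $j\in S$ it also gives

$$\frac{a_j\ell_j}{\eta_j}=1+o(1)+L^2\tilde n_j\cdot(u_L-z_j),\qquad\frac{\alpha_j}{b_j}=\frac{a_j}{\eta_j}\big(e^{-\ell_j}-1\big).\tag{18}$$

In particular, $B_j>0$ forces $\ell_j=O(\eta_j)$, and so $\tilde n_j\cdot(u_L-z_j)\to0$.

*Step 1: $u_L$ is bounded.* Suppose $|u_L|\to\infty$ and $u_L/|u_L|\to\omega$. Let $T$ be the set of indices maximising $\omega\cdot z_j$. Its atoms lie in a hyperplane, so they are affinely independent by (G1). By (17), $A_j=B_j=0$ outside $T$. If $B_j>0$, then $n_j\perp\omega$ and so $p(j)\in T$. Thus $\lambda$ is supported on $T$.

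The gradient condition says

$$L\sum_j(\alpha_jz_j-b_j\tilde n_j)=E\,x+O(|E|).$$

It follows that $E=o(\Lambda)$, so $\bar\lambda=0$, and that $\sum_j\lambda_jz_j$ is parallel to $\omega$. This vector is also orthogonal to $\omega$, because $\omega\cdot z_j$ is constant on $T$. Affine independence now gives $\lambda=0$.

Test the Hessian condition on vectors orthogonal to $x$ that converge to a given $g\perp\omega$. After division by $L^2\Lambda$, the limit is

$$\sum_j\lambda_j(g\cdot z_j)^2+\sum_jB_j(g\cdot n_j)^2\le0.$$

If some $B_j>0$, the choice $g=n_j$ contradicts this. So $B=0$ and $A=\lambda=0$, which is impossible.

*Step 2: the limit $u$ of $u_L$ is an atom.* Let $T=T(u)$. By (17), $A_j=B_j=0$ outside $T$. If $A_j<0$, then $j\in S$ and $\ell_j>0$, so $n_j\cdot(u-z_j)\ge0$ by (18). If $B_j>0$, then $n_j\cdot(u-z_j)=0$. Hence (11) gives

$$A_j<0\ \text{ or }\ B_j>0\quad\Longrightarrow\quad j\in S\ \text{ and }\ p(j)\in T.\tag{19}$$

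In particular $\lambda$ is supported on $T$. Put $v_j=z_j-u$, so that $v_{p(j)}=v_j+n_j$. Dividing the two conditions in (7) by $L\Lambda$ and $L^2\Lambda$, and using (16), yields

$$\sum_j\lambda_jv_j=0,\qquad\sum_j\lambda_jv_jv_j^\top+\sum_jB_jn_jn_j^\top\preceq0.\tag{20}$$

Define a quadratic form on $\mathbb R^T$ by

$$Q(f)=\sum_j\lambda_jf_j^2+\sum_{j:\,B_j>0}B_j(f_{p(j)}-f_j)^2.$$

By affine independence, every $f$ can be written as $f_j=\kappa+g\cdot v_j$. Then (20) gives $\sum_j\lambda_jf_j=\kappa\bar\lambda$ and $Q(f)\le\kappa^2\bar\lambda$.

Suppose $\bar\lambda>0$. Then $Q\le0$ on a hyperplane. Since $Q(f)\ge\sum_j\lambda_jf_j^2$, exactly one coefficient $\lambda_j$ is positive. For this index, (13) gives

$$0=\sum_l\lambda_l\,v_l\cdot v_j\ge\bar\lambda|v_j|^2,$$

so $u=z_j$.

Suppose $\bar\lambda\le0$. Then $Q$ is negative semidefinite. For the coordinate vectors $\mathbf e_j$ we obtain

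$$Q(\mathbf e_j)=\lambda_j+B_j+\sum_{l:\,p(l)=j}B_l=A_j+2B_j\le0.$$

So $\lambda\le0$. Also $\lambda\ne0$, since otherwise $B=0$ and $A=0$. By (20), $u$ lies in the convex hull of the atoms in $T'=\{j:\lambda_j<0\}$.

If $|T'|\ge2$, then $T'=T$ by (G2). Choose $j\in T$ with the least $h_j$. By (19), $A_j\ge0$ and $B_j=0$, so $Q(\mathbf e_j)=0$. By semidefiniteness, $\mathbf e_j$ lies in the kernel of $Q$. This contradicts $Q(\mathbf e_j,\mathbf 1)=\lambda_j<0$. Hence $|T'|=1$, and again $u$ is an atom.

*Step 3: $x=y_j+\xi$ with $|\xi|=o(L)$.* If $j$ is missed, then $R_j$ and $\nabla R_j$ are exponentially small at $\xi$. So $E(x)>0$ and $|\nabla E|/E=|\xi|+o(1)$, and (7) bounds $\xi$.

If $j$ is fitted, let $\Psi$ be the bracket in (6), so that $E=\eta_je^{-|\xi|^2/2}\Psi$. Note that $\beta_j\cdot\xi\to0$. Condition (7) implies

$$\nabla\Psi=\xi\Psi+O(|\Psi|),\qquad\nabla^2\Psi\preceq o(L^2)\,|\Psi|\,I.$$

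If $t$ were bounded below along a subsequence, then $|\Psi|\le Ce^t$, while the second derivative of $\Psi$ along $n_j$ would be at least $cL^2e^t$. This contradicts the second inequality, so $t\to-\infty$.

Consequently, both $\Psi$ and $\xi\cdot\nabla\Psi$ equal $(1+o(1))|t|$. Thus $E(x)>0$. The first relation gives $1+o(1)=|\xi|^2+O(|\xi|)$, so $\xi$ is bounded. ∎

**Proof of Theorem 3.** By Prop. 5, it suffices to prove the following for large $L$:

> Every second-order stationary point has $P=P_S$ for some $S\subseteq[K]$. If $S\ne[K]$, its particles are distinct.

Take a sequence of such points with $L\to\infty$ and arbitrary particle numbers. We prove the claim along a subsequence. Constants below may depend on the sequence, but not on its terms.

*Step 1: each atom is fitted or missed.* By (1) and positivity, every particle satisfies

$$P(B(x_i,2))\le e^2\mu_P(x_i)=e^2\mu_{P^*}(x_i)\le e^2\max_jk(x_i,y_j).$$

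Split $P$ according to the nearest atom, and translate the $j$th piece by $-y_j$. The translated pieces have bounded mass and uniformly Gaussian tails. We may therefore assume that they converge weakly, without loss of mass, to measures $Q_j$.

Each point of $\operatorname{supp}Q_j$ is a limit of translated particles. So by (1), the convex function

$$f(\xi)=\int e^{\xi\cdot x'-|x'|^2/2}\,dQ_j(x')$$

satisfies $f=a_j$ and $\nabla f=0$ on $\operatorname{supp}Q_j$. If $\xi_1,\xi_2$ lie in this support, then $f$ is constant on the segment between them. Its second derivative there vanishes, so $(\xi_1-\xi_2)\cdot x'=0$ on the support. Taking $x'=\xi_1$ and $x'=\xi_2$ gives $\xi_1=\xi_2$.

The two conditions on $f$ now leave only $Q_j=0$ or $Q_j=a_j\delta_0$. Let $S=\{j:Q_j\ne0\}$, and let $E$ be the residual of $P_S$. If $S=[K]$, then $P_S=P^*$, and $E$ and all the $R_j$ vanish.

*Step 2: comparison with $P_S$.* For $j\in S$ let $D_j=B(y_j,1)$. Let $\bar w_j$ and $\bar x_j$ be the mass and barycentre of $P|_{D_j}$, and let $P^{\rm out}$ be the restriction of $P$ to the complement of these balls. Define

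$$\nu=P^{\rm out}+\sum_{j\in S}|x-\bar x_j|^2\,P|_{D_j},\qquad m=\sup_x\nu(B(x,1)).$$

By Step 1, $m\to0$ and $\bar\theta=(\bar w_j,\bar x_j-y_j)_{j\in S}\to\theta^*$.

The following estimates hold for derivatives up to order three, uniformly on $\mathbb R^d$. Covering space by unit balls gives $\mu_{P^{\rm out}}=O(m)$. Taylor expansion about the barycentre gives

$$\mu_{P|_{D_j}}(x)-\bar w_jk(x,\bar x_j)=O\big(me^{-|x-y_j|^2/4}\big).$$

Average (1) over $D_j$ and expand about $\bar x_j$. Since the derivatives of $\Delta$ are bounded, $\Delta(\bar x_j)$ and $\nabla\Delta(\bar x_j)$ are $O(m)$. Hence $\Phi_L(\bar\theta)=O(m)$, and (14) gives $|\bar\theta-\theta^S|=O(m)$. Altogether,

$$\Delta=-E+\mu_{P^{\rm out}}+\sum_{j\in S}\varepsilon_j=-E+O(m),\qquad\varepsilon_j(x)=O\big(me^{-|x-y_j|^2/4}\big).\tag{21}$$

Here $\varepsilon_j$ is the embedding of $P|_{D_j}$ minus that of the $j$th particle of $P_S$.

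Suppose that $m>0$ along a subsequence, and choose a particle $x_0$ with $\nu(B(x_0,2))\ge m/2$. Steps 3 and 4 show that this is impossible.

*Step 3: the distance from $x_0$ to the fitted atoms tends to infinity.* This includes the case $S=\emptyset$. By (1) and (21),

$$E(x_0)=\mu_{P^{\rm out}}(x_0)+o(m)\asymp m,\qquad\nabla E(x_0)=O(m).$$

In particular $S\ne[K]$. The weight of this particle is at most $m$, so (9) gives $\nabla^2E(x_0)\preceq CmI$. By Prop. 7, $x_0$ stays within bounded distance of an atom, which must be a missed one. There $E\ge c$, contradicting $m\to0$.

*Step 4: $x_0$ stays within bounded distance of a fitted atom $y_j$.* Translate $y_j$ to the origin. Fix a ball $D$ containing $D_j$ and $B(x_0,2)$, and set

$$M=\int_Dxx^\top dP,\qquad\Sigma=\iint_{D\times D}(x-x')(x-x')^\top dP\,dP\preceq2P(D)M.$$

The definition of $m$ gives $\operatorname{tr}\Sigma\le Cm$. Restricting $x'$ to $D_j$ gives

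$$\operatorname{tr}\Sigma\ge\bar w_j\int_D|x-\bar x_j|^2dP\ge cm.$$

Therefore $\operatorname{tr}(\Sigma M)\ge c\operatorname{tr}(\Sigma^2)\ge cm\operatorname{tr}\Sigma$. It follows that there are particles $x_1\ne x_2$ in $D$ whose direction $v=(x_2-x_1)/|x_2-x_1|$ satisfies

$$m':=v^\top Mv\ge cm.$$

Write $e^{|\xi|^2/2}\Delta(\xi)=G(\xi)-R_j(\xi)$. By (3) and (21),

$$G(\xi)=\int e^{\xi\cdot x'-|x'|^2/2}\,d\big(P|_{D_j}+P^{\rm out}\big)(x')-a_j+o(m)\quad\text{in }C^3(D).$$

The part of this integral outside $D$ is $O(m)$ in $C^3(D)$, and it contributes nonnegatively to $\partial_v^2G$. Thus

$$\partial_v^2G\asymp m',\qquad|\partial_v^3G|\le Cm'\qquad\text{on }D.\tag{22}$$

The function $G-R_j$ has double zeros at $x_1$ and $x_2$. By Rolle's theorem, $\partial_v^2G=\partial_v^2R_j$ at two distinct points of the segment joining them. In particular $S\ne[K]$.

Put $\kappa=Ln_j\cdot v$. Since $e^t\ge e^{-CL}$ on $D$, (5) gives

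$$\partial_v^rR_j=\eta_je^t\big(\kappa^r+o(1+|\kappa|^r)\big),\qquad r=2,3.$$

Suppose $|\kappa|\to\infty$. Then $\partial_v^2R_j>0$, and Rolle's theorem applies to $\log(\partial_v^2G/\partial_v^2R_j)$. At some point of the segment,

$$\frac{\partial_v^3G}{\partial_v^2G}=\frac{\partial_v^3R_j}{\partial_v^2R_j}=(1+o(1))\kappa,$$

which contradicts (22). So $\kappa$ is bounded, and $t$ varies by $O(1)$ along the segment. The equality $\partial_v^2G=\partial_v^2R_j$ then gives $\eta_je^t\ge cm$ at both $x_1$ and $x_2$.

Now take $e=n_j/|n_j|$. By (6) and (21), at these two points

$$\partial_e^2\big(e^{|\xi|^2/2}\Delta\big)\le-cL^2\eta_je^t+Cm\le-cL^2m.$$

Both points are double zeros of $\Delta$, so $\partial_e^2\Delta(x_i)\le-cL^2m$ for $i=1,2$. Inequality (10) now gives

$$cL^2m\le\frac{3w_1w_2}{w_1+w_2}|x_1-x_2|^2\le3\sum_{i=1}^2w_i|x_i-\bar x_j|^2\le Cm.$$

This is false for large $L$.

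*Step 5: conclusion.* We have shown that $m=0$, so $P=P_S$ by Step 2. If $S\ne[K]$, then (6) gives $\partial_e^2\Delta(y_j+\zeta_j)<0$ for $e=n_j/|n_j|$. By (10), no two particles occupy this site. ∎

**Proof of Theorem 4.** (1) Call a particle *active* if its weight is positive. At an equilibrium, order the variables as follows: the weights of inactive particles, all active variables, and the positions of inactive particles. The Jacobian of (2) is then block triangular.

Each inactive particle contributes the diagonal blocks $-\Delta(x_i)$ and $-\nabla^2\Delta(x_i)$. The active block is minus the product of a positive diagonal matrix and the Hessian of $F$ in the active variables.

Suppose the Jacobian has no positive eigenvalue and $P\ne P^*$. Then the active particles are second-order stationary. By the classification above, $P=P_S$ and there are exactly $|S|<K\le N$ active particles, possibly none. So there is an inactive particle, and at its location

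$$E\le0,\qquad\nabla E=0,\qquad\nabla^2E\preceq0.$$

This contradicts Prop. 7. The statement about trajectories follows from A.3.

(2) Take a minimising sequence in a component $\mathcal C$ of $\{F<c\}$. The weights are bounded, since $\sum_iw_i^2\le\|\mu_P\|^2$. Pass to a subsequence on which each location converges or escapes to infinity.

Decrease the weights of the escaping particles to zero, and then move these particles to the origin. Along this path $\|\mu_P\|^2$ does not increase, and $\int\mu_{P^*}\,dP$ changes by $o(1)$. The path therefore stays in $\mathcal C$ for late terms. Hence the infimum over $\mathcal C$ is attained, at a local minimum.

If $P\ne P^*$ there, Theorem 3 shows that some particle is inactive. Also $\int\Delta\,dP^*=-F<0$, so $\Delta$ is negative somewhere. Moving the inactive particle there and increasing its weight lowers $F$ within $\mathcal C$, a contradiction. ∎

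**Proof of Proposition 8.** Let $(5,0)$ and $(0,5)$ be missed, and let $S$ consist of the other five atoms. Give the origin the index $0$.

Each of the four atoms $z_g\in\{(4,\pm2),(\pm2,4)\}$ has the nearest missed atom as its unique parent. Moreover $|n_g|^2=5$, $|z_g|^2=20$ and $n_g\cdot z_g=0$. By (4), for bounded $\xi$,

$$q_g(\xi)=-\tfrac17e^{-5L^2/2}\big(1+Ln_g\cdot\xi+O(e^{-cL^2})\big).$$

Therefore, with $r$ ranging over the two missed atoms,

$$7e^{25L^2/2}R_0(\xi)=\sum_re^{Lz_r\cdot\xi}-\sum_g(1+Ln_g\cdot\xi)e^{Lz_g\cdot\xi}+O(e^{-cL^2}).$$

The Hessian of the main term at the origin is

$$L^2\Big[\sum_rz_rz_r^\top-\sum_g\big(z_{p(g)}z_{p(g)}^\top-n_gn_g^\top\big)\Big]=L^2(25-50+10)I=-15L^2I.$$

We have $e^{|\xi|^2/2}\Delta=-q_0-R_0$, where $-q_0$ is convex, and $\zeta_0$ is exponentially small. So $\nabla^2\Delta\succ0$ at the central particle of $P_S$.

Split this particle into $N-4$ coincident particles with positive weights. For a nearby configuration $P$, let $\bar P$ be obtained by merging the copies at their barycentre. Its witness $\Delta_{\bar P}$ is convex near the central site. By Jensen's inequality and Prop. 5,

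$$F(P)\ge F(\bar P)+2\int\Delta_{\bar P}\,d(P-\bar P)\ge F(\bar P)\ge F(P_S)>0.\qquad∎$$

### B.3 Relaxed variant

**Proof of Theorem 9.** In this proof constants may depend on $N$. Take $S=\{2,3\}$. The obtuse angle gives the unique parents $p(2)=1$ and $p(3)=2$, so Prop. 6 applies.

Translate $y_3$ to the origin, and write $\eta=\eta_3$, $n=n_3$ and $\beta=\beta_3$. All particles will lie in the plane of the triangle, so the components of $\nabla\Delta$ normal to this plane vanish at them.

Since $n_2$ is not parallel to $n$, there is a unit vector $e\perp n$ in the plane with $b:=\beta\cdot e$ positive and of order $1/L$. We use the coordinates

$$s=b\,e\cdot\xi,\qquad t=Ln\cdot\xi,\qquad\text{so that}\quad\beta\cdot\xi=s+O(L^{-2})\,t.$$

*Step 1: the configuration.* Let $M=N-2$. The unknowns are $A_0,A_1,A_2$ and $(\rho_i,\lambda_i,t_i)_{i=1}^M$, ranging over a bounded set. Near the origin, place the particles

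$$x_0=\frac{\eta}{a_3}(A_1be+A_2Ln),\qquad w_0=a_3\exp\Big(\frac{\eta A_0}{a_3}+\frac{|x_0|^2}2\Big),$$

$$x_i=-\lambda_ibe+\frac{t_in}{L|n|^2},\qquad w_i=-\eta\rho_i\exp\Big(\frac{|x_i|^2}2\Big),\qquad i=1,\dots,M.$$

Their coordinates are $(s_0,t_0)=O(L^2\eta)$ and $(s_i,t_i)=(-\lambda_ib^2,t_i)$.

The last particle lies near $y_2$. The embedding of the cluster above differs by $O(L\eta)$ from that of the corresponding particle of $P_S$. As in (14), we can solve the stationarity equations of the last particle, continuously in the unknowns. The solution is within $O(L\eta)$ of its value in $P_S$.

On a fixed complex bidisc $|s|<c$, $|t|<1$, this adjustment changes $R_3$ by $O(L^2\eta\,k(y_2,y_3))=o(\eta)$. So by (5), uniformly on the bidisc and in the unknowns,

$$W(s,t):=\eta^{-1}e^{|\xi|^2/2}\Delta(\xi)\longrightarrow A_0+A_1s+A_2t-\sum_{i=1}^M\rho_ie^{-\lambda_is}-(1+s)e^t.$$

Here $W$ is an exponential sum, extended holomorphically.

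For $A_2$ near $1$ and small $s$, the equation $\partial_tW=0$ defines a holomorphic function $t^*(s)$, real for real $s$. It converges to $\log(A_2/(1+s))$, and $\partial_t^2W<0$ along its real graph. The function $V(s)=W(s,t^*(s))$ converges uniformly on a complex disc to

$$V_\infty(s)=A_0-A_2+A_2\log A_2+A_1s-A_2\log(1+s)-\sum_i\rho_ie^{-\lambda_is}.$$

*Step 2: stationarity.* It remains to impose $t_i=t^*(s_i)$ and $V(s_i)=V'(s_i)=0$ for $i=0,\dots,M$. Express the latter conditions as the vanishing of the $2M+2$ successive divided differences of $V$ at $s_0,s_0,\dots,s_M,s_M$. This gives $3M+3$ continuous equations in $3M+3$ unknowns.

Since all $s_i\to0$, Cauchy's formula shows that these equations converge uniformly to

$$\log A_2=0,\qquad t_i=\log A_2\quad(1\le i\le M),\qquad V_\infty^{(r)}(0)=0\quad(0\le r\le2M+1).$$

The equations with $r=0,1$ determine $A_0$ and $A_1$. With $A_2=1$, the others say

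$$\sum_{i=1}^M(\rho_i\lambda_i^2)\,\lambda_i^{r-2}=(r-1)!=\int_0^\infty\lambda^{r-2}\,\lambda e^{-\lambda}\,d\lambda,\qquad2\le r\le2M+1.$$

They are solved by the $M$-point Gauss rule for the weight $\lambda e^{-\lambda}$. Its nodes $\lambda_i$ are distinct and positive, and its weights $\rho_i\lambda_i^2$ are positive.

This zero of the limiting system is nondegenerate. Indeed, its Jacobian is block triangular, and the only nontrivial block is a confluent Vandermonde matrix up to invertible factors. By stability of the Brouwer degree, the exact system has solutions converging to this zero. For large $L$ they give stationary configurations with distinct locations, $M$ negative weights and $F\to a_1^2$.

*Step 3: the Hessian.* The function $V$ is uniformly bounded on a complex disc and has double zeros at $M+1$ points of size $O(b^2)$. Hence $V''(s_i)=O(b^{4M})$.

For a vector $v$, put $\dot s=b\,e\cdot v$ and $\dot t=Ln\cdot v$. At $x_i$, completing the square gives

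$$v^\top\nabla_\xi^2W\,v=V''(s_i)\,\dot s^2+\partial_t^2W\,\big(\dot t-(t^*)'(s_i)\,\dot s\big)^2\le Cb^{4M+2}|v|^2.$$

For $i\ge1$, the weight $w_i$ is negative and of order $\eta$, and $\nabla^2\Delta(x_i)=\eta e^{-|x_i|^2/2}\nabla_\xi^2W$. So in (8),

$$\frac{v_i^\top\nabla^2\Delta(x_i)v_i}{w_i}\ge-Cb^{4M+2}|v_i|^2,\qquad i=1,\dots,M.\tag{23}$$

Next let $\Gamma=\sum_{i=0}^M(\dot w_i\varphi(x_i)+v_i\cdot\nabla\varphi(x_i))$. The functions $\xi^\alpha e^{-|\xi|^2/2}/\sqrt{\alpha!}$ are orthonormal in $\mathcal H$. So for affine $\ell$ with bounded coefficients, the function

$$\ell(\xi)\prod_{0\le l\le M,\ l\ne i}\big(e\cdot(\xi-x_l)\big)^2\exp(-|\xi|^2/2)$$

has bounded norm. Pair it with $\Gamma$, first with $\ell$ vanishing at $x_i$ and then with $\ell=1$. Since $|e\cdot(x_i-x_l)|\asymp b$, we obtain

$$b^{2M}|v_i|\le C\|\Gamma\|,\qquad b^{2M+1}|\dot w_i|\le C\|\Gamma\|.\tag{24}$$

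The terms (23) therefore sum to at least $-Cb^2\|\Gamma\|^2$.

At the two positive particles, $\nabla^2\Delta$ is exponentially small. So are the Gram entries between the cluster and the particle near $y_2$. Denote the variation of that particle by $(\dot w,v)$. Then (8) and (24) give

$$\tfrac12F''\ge(1-o(1))\big(\|\Gamma\|^2+\dot w^2+|v|^2\big).$$

By (24), this is positive for every nonzero variation, so $\nabla^2F\succ0$.

The locations are distinct, so the optimal weights are unique and depend smoothly on the locations. The Hessian of $\bar F$ is then a Schur complement of $\nabla^2F$, and is positive definite. ∎
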